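# Arc Search over Symmetric Cones: a Scaling-Independent Iteration Bound and a Nearly Matching Lower Bound for Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arc search interior-point algorithm of Pirhaji, Zangiabadi, Mansouri and Amin for monotone linear complementarity problems over a symmetric cone of rank $r$ is studied. Its published iteration bound contains a condition number of the scaling, and is $O(r\log\varepsilon^{-1})$ for the $xs$ and $sx$ directions. We show that, from a feasible start in the wide neighborhood, $O(\sqrt r\log\varepsilon^{-1})$ iterations suffice for every commutative scaling. We then prove that the exponent $1/2$ cannot be lowered, even by randomization. Over the positive semidefinite cone of order $r$, every randomized algorithm that accesses the operator only through exact solutions of Newton systems (adjoint systems excluded) needs $\Omega(\sqrt r/\log^3r)$ of them to halve the duality gap in the worst case. The algorithm need not follow a path, and its other computations are unrestricted.

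**Keywords:** linear complementarity problem, symmetric cone, arc search, interior-point methods, oracle complexity, randomized algorithms.

**AMS Subject Classification:** 90C33; 90C51; 90C60.

## 1 Introduction

Consider a Euclidean Jordan algebra (EJA) $(\mathcal V,\circ)$ of dimension $n$ and rank $r$, with identity $e$, inner product $\langle x,s\rangle=\mathbf{tr}(x\circ s)$ and cone of squares $\mathcal K$. Given $q\in\mathcal V$ and a linear operator $M$ with $\langle Mx,x\rangle\ge0$ for all $x$, the monotone symmetric cone linear complementarity problem (SCLCP) asks for $x,s\in\mathcal K$ with
$$s=Mx+q,\qquad x\circ s=0.\tag{1.1}$$

The Jordan algebraic treatment of interior-point methods (IPMs) began with Faybusovich [7]. Schmieta and Alizadeh [16] analyzed the commutative class of search directions, which contains the Nesterov–Todd (NT), $xs$ and $sx$ directions. Ai and Zhang [1] introduced a wide neighborhood in which the short-step complexity is retained, and Li and Terlaky [9] carried it over to semidefinite optimization. Searching along ellipses is due to Yang [23]; see [22] for recent work.

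Pirhaji et al. [14] combined these ideas for (1.1). They obtained the bound $O(\sqrt{r\,\mathbf{cond}(G)}\log\varepsilon^{-1})$, where the operator $G$ depends on the scaling. This is $O(\sqrt r\log\varepsilon^{-1})$ for the NT direction and $O(r\log\varepsilon^{-1})$ for the $xs$ and $sx$ directions. For symmetric optimization, Sayadi Shahraki et al. [15] have an algorithm with the smaller factor $\mathbf{cond}(G)^{1/4}$. In small neighborhoods no such factor is needed, as Monteiro [11] showed for semidefinite optimization by working in local norms.

Lower bounds for particular families of IPMs were proved by Todd and Ye [19], Deza et al. [4], and Mut and Terlaky [12]. They do not exclude a faster algorithm that uses Newton systems in some other way. Lower bounds for unrestricted algorithms are available when the data are accessed through matrix-vector products [3, 5, 17, 18]. A Newton system is a much stronger query, since it solves a linear equation in one call.

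This paper sharpens the result of [14] from both sides.

- Theorem 1 removes $\mathbf{cond}(G)$. The unchanged algorithm of [14] needs $O(\sqrt r\log\varepsilon^{-1})$ iterations for every commutative scaling.
- Theorem 2, our main result, shows that over the positive semidefinite cone every randomized algorithm based on exact Newton systems needs $\Omega(\sqrt r/\log^3r)$ of them to halve the duality gap.

The two bounds match up to logarithmic factors when $r^{-O(1)}\le\varepsilon\le1/2$. The lower bound does not cover algorithms that read the entries of $M$ or solve systems with its adjoint.

The lower bound uses a chain of hidden directions, an idea of Nemirovski and Yudin [13] that was applied to randomized algorithms in [21]. As in [18], the directions are planted in a Gaussian operator. Here consecutive links are joined by the matrix absolute value, which a linear system cannot reproduce. The information leaking through a link is a spike below the spectral threshold of [2], and we show that it does not grow along the chain.

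Section 2 collects the tools. Section 3 recalls the algorithm, and Section 4 bounds its iterations. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

We follow [6, 16]. Let $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$. We write $\|\cdot\|$ for the Frobenius norm on $\mathcal V$ and for the induced operator norm, and $\Pi_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$. The projection of $x$ onto $\mathcal K$ is $x^+$, and $x\preceq y$ means $y-x\in\mathcal K$. We use that $\|x\circ y\|\le\|x\|\|y\|$, that $Q_x\mathcal K\subseteq\mathcal K$, and that $x\preceq y$ implies $\|x^+\|\le\|y\|$.

A Jordan frame $c_1,\dots,c_r$ gives the orthogonal Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$. For $x=\sum x_ic_i$, the operators $L_x$ and $Q_x$ act on $\mathcal V_{ij}=\mathcal V_{ji}$ as the scalars $(x_i+x_j)/2$ and $x_ix_j$. By the Peirce multiplication rules, $\langle u\circ v,z\rangle$ vanishes on a triple of Peirce spaces unless the triple is $(\mathcal V_{ij},\mathcal V_{jk},\mathcal V_{ki})$ for some, not necessarily distinct, $i,j,k$.

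Below, $c$ and $c'$ denote positive absolute constants whose values may change. Facts (P1)–(P3) are standard [8, 20].

**(P1)** A standard Gaussian $p\times p'$ matrix with $p'\le p$ has spectral norm at most $3\sqrt p$, except with probability $2e^{-cp}$.

**(P2)** If $\gamma$ is a standard Gaussian vector and $A$ is symmetric with Frobenius norm at most $1$, then $\Pr[\gamma^TA\gamma-\mathbf{tr}A\ge t]\le2e^{-ct}$ for $t\ge1$.

**(P3)** If $u,v$ are independent uniform unit vectors in $\mathbb R^m$ and $\varphi(u,v)$ is $L$-Lipschitz with mean zero, then $\Pr[|\varphi|\ge t]\le2e^{-cmt^2/L^2}$.

The next two facts follow from the Cauchy–Schwarz inequality and from completing a square.

**(P4)** If $P,P'$ are Gaussian laws with identity covariance whose means differ by $\Delta$, then $P(E)^2\le e^{\|\Delta\|^2}P'(E)$ for every event $E$.

**(P5)** If $0\prec\Sigma\prec\Sigma'$, the density of $N(z,\Sigma)$ is everywhere at most
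$$(\det\Sigma'/\det\Sigma)^{1/2}\exp\big(\tfrac12\Delta^T(\Sigma'-\Sigma)^{-1}\Delta\big)$$
times the density of $N(z+\Delta,\Sigma')$.

## 3 Central path and the arc search algorithm

Let $\mathcal F^0$ be the set of $(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$ with $s=Mx+q$, and put $\mu=\langle x,s\rangle/r$. The central path consists of the points of $\mathcal F^0$ with $x\circ s=\mu e$. For $\beta\in(0,\frac12]$ and $\tau\in(0,\frac14]$, its wide neighborhood is
$$\mathcal N(\tau,\beta)=\{(x,s)\in\mathcal F^0:\ \|(\tau\mu e-Q_{x^{1/2}}s)^+\|\le\beta\tau\mu\}.$$

An invertible $p$ is a *commutative scaling* if $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$ have a common Jordan frame. Put $\widetilde M=Q_{p^{-1}}MQ_{p^{-1}}$ and $G=L_{\tilde s}^{-1}L_{\tilde x}$. Scaling preserves the eigenvalues of $Q_{x^{1/2}}s$, and hence the neighborhood [16].

With $r_c=(\tilde x\circ\tilde s-\tau\mu e)^+-\sqrt r\,(\tau\mu e-\tilde x\circ\tilde s)^+$, the two directions of [14] solve
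$$\dot s=\widetilde M\dot x,\qquad \tilde s\circ\dot x+\tilde x\circ\dot s=r_c,\tag{3.1}$$
$$\ddot s=\widetilde M\ddot x,\qquad \tilde s\circ\ddot x+\tilde x\circ\ddot s=-2\dot x\circ\dot s.\tag{3.2}$$
They define the arc
$$(\tilde x(\alpha),\tilde s(\alpha))=(\tilde x,\tilde s)-\sin\alpha\,(\dot x,\dot s)+(1-\cos\alpha)(\ddot x,\ddot s),\qquad\alpha\in[0,\tfrac\pi2].$$
Let $\mu(\alpha)=\langle\tilde x(\alpha),\tilde s(\alpha)\rangle/r$. Call $\alpha$ *admissible* if
$$\mu(\alpha)\le(1-\tfrac12\sin\alpha)\mu\quad\text{and}\quad(\tilde x(\alpha),\tilde s(\alpha))\in\mathcal N(\tau,\beta).$$

**Algorithm 1** ([14]).

- Input: $\varepsilon\in(0,1)$, $\beta$, $\tau$, and $(x^0,s^0)\in\mathcal N(\tau,\beta)$.
- Step 1: If $\mu\le\varepsilon\mu^0$, stop.
- Step 2: Choose a commutative scaling and solve (3.1) and (3.2).
- Step 3: Find the largest $\hat\alpha$ such that all $\alpha\le\hat\alpha$ are admissible.
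- Step 4: Move to the point of the arc at $\hat\alpha$, undo the scaling, and return to Step 1.

## 4 Complexity analysis of the algorithm

### 4.1 Technical lemmas

We work in the scaled space and drop the tildes, so $x=\sum x_ic_i$ and $s=\sum s_ic_i$. Put
$$\lambda=x\circ s,\qquad t=\tau\mu,\qquad a=(\lambda-te)^+,\qquad b=(te-\lambda)^+.$$
Then $r_c=a-\sqrt r\,b$, $\|b\|\le\beta t$, and $\lambda_i=x_is_i\ge(1-\beta)t\ge t/2$. Define
$$\|u\|_x^2=\langle u,G^{-1}u\rangle,\qquad\|v\|_s^2=\langle v,Gv\rangle,\qquad\|h\|_*^2=\langle h,(L_xL_s)^{-1}h\rangle.$$
If $s\circ u+x\circ v=h$, then $\|h\|_*^2=\|u\|_x^2+\|v\|_s^2+2\langle u,v\rangle$. When $\langle u,v\rangle\ge0$, this gives
$$\|u\|_x\le\|h\|_*,\qquad\|u\|_x\|v\|_s\le\tfrac12\|h\|_*^2,\qquad\langle u,v\rangle\le\tfrac14\|h\|_*^2.\tag{4.1}$$

The first lemma replaces the estimates that produce $\mathbf{cond}(G)$ in [14].

**Lemma 1.** *For all $u,v\in\mathcal V$, $\ \|u\circ v\|_*\le6\,\lambda_{\min}^{-1/2}\|u\|_x\|v\|_s$.*

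*Proof.* For all $i,j,k$,
$$(x_i+x_j)(s_j+s_k)=\lambda_j+x_is_k\Big(\frac{s_jx_k}{\lambda_k}+\frac{s_jx_j}{\lambda_j}+\frac{s_ix_j}{\lambda_i}\Big)\le\Big(1+\frac{x_is_k}{\lambda_{\min}}\Big)(s_i+s_j)(x_j+x_k).$$
Also $(x_i+x_k)(s_i+s_k)\ge\lambda_{\min}+x_is_k$. Hence
$$\frac{x_i+x_j}{s_i+s_j}\cdot\frac{s_j+s_k}{x_j+x_k}\cdot\frac4{(x_i+x_k)(s_i+s_k)}\le\frac4{\lambda_{\min}}.\tag{4.2}$$
Let $\langle z,L_xL_sz\rangle\le1$. Let $A,B,C$ be the symmetric $r\times r$ matrices whose entries are the norms of the Peirce components of $G^{-1/2}u$, $G^{1/2}v$ and $(L_xL_s)^{1/2}z$. Their Frobenius norms are at most $\sqrt2\|u\|_x$, $\sqrt2\|v\|_s$ and $\sqrt2$. By (4.2),
$$\langle u\circ v,z\rangle\le\sum_{i,j,k}\|u_{ij}\|\|v_{jk}\|\|z_{ki}\|\le\frac{2\,\mathbf{tr}(ABC)}{\sqrt{\lambda_{\min}}}\le\frac{4\sqrt2\,\|u\|_x\|v\|_s}{\sqrt{\lambda_{\min}}}.$$
Maximizing over $z$ proves the lemma. $\square$

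For the rest of this section, let
$$\sigma=\sin\alpha\le\sigma_0:=\frac{\beta\tau}{24\sqrt r},\qquad\omega=\sigma\sqrt r,\qquad\eta=\frac{\sigma\|r_c\|_*}{\sqrt t}.$$
The displacement $(u,v)=(x(\alpha)-x,\ s(\alpha)-s)$ satisfies $\langle u,v\rangle\ge0$ and
$$s\circ u+x\circ v=h:=-\sigma r_c+k,\qquad k=-2(1-\cos\alpha)\,\dot x\circ\dot s.$$

**Lemma 2.** *We have $\|r_c\|_*^2\le\frac98r\mu$, $\eta^2\le\frac3{64}\beta\omega$ and $\eta\le\frac1{90}$. Moreover, $\|k\|_*\le9\eta^2\sqrt t$ and $\|h\|_*\le1.1\,\eta\sqrt t$.*

*Proof.* First,
$$\|r_c\|_*^2=\sum_i\frac{a_i^2+rb_i^2}{\lambda_i}\le r\mu+\frac{r\beta^2t}{1-\beta}\le\frac98r\mu.$$
Thus $\eta^2\le9\omega^2/(8\tau)$, and the bounds on $\eta$ follow from $\omega\le\beta\tau/24\le1/192$. Since $1-\cos\alpha\le\sigma^2$, Lemma 1 and (4.1) give $\|k\|_*\le6\sigma^2\|r_c\|_*^2/\sqrt{t/2}\le9\eta^2\sqrt t$. The last bound follows from $9\eta\le0.1$. $\square$

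### 4.2 Convergence analysis

**Lemma 3.** *If $\sigma\le\sigma_0$, then $\mu(\alpha)\le(1-\sigma/2)\mu$.*

*Proof.* We have $r\mu(\alpha)=r\mu-\sigma\,\mathbf{tr}\,r_c+\mathbf{tr}\,k+\langle u,v\rangle$, and $\mathbf{tr}\,k\le0$ by monotonicity. Next,
$$\mathbf{tr}\,r_c\ge(1-\tau)r\mu-r\beta t\ge\tfrac58r\mu.$$
Finally, (4.1) and Lemma 2 give $\langle u,v\rangle\le\frac12\sigma^2r\mu\le\frac18\sigma r\mu$. $\square$

**Lemma 4.** *If $\sigma\le\sigma_0$, then $(x(\alpha),s(\alpha))\in\mathcal N(\tau,\beta)$.*

*Proof.* By scaling invariance, it suffices to treat
$$x_+=Q_{x^{-1/2}}x(\alpha)=:e+\hat u,\qquad s_+=Q_{x^{1/2}}s(\alpha).$$
For $z=\sum z_ic_i$, let $\mathcal A_z$ act on $\mathcal V_{ij}$ as the scalar $(x_jz_i+x_iz_j)/(x_i+x_j)$. Then $\mathcal A_\lambda=tI+\mathcal A_a-\mathcal A_b\succeq\frac t2I$.

Put $\kappa=Q_{x^{-1/2}}L_s^{-1}k$ and $y=\hat u-\kappa$. Checking each Peirce space gives
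$$s_+=\lambda-\sigma r_c-\mathcal A_\lambda y,\qquad\langle\hat u,\mathcal A_\lambda\hat u\rangle=\|u\|_x^2,\qquad\langle\kappa,\mathcal A_\lambda\kappa\rangle=\|k\|_*^2.$$
Let $\vartheta=\|\hat u\|$. Lemma 2 yields $\vartheta^2\le2.5\eta^2$, $\vartheta\le0.018$ and $\langle y,\mathcal A_\lambda y\rangle\le1.44\eta^2t$. In particular $x_+\in\operatorname{int}\mathcal K$. From $x_+^{-1}=e-\hat u+\hat u^2\circ x_+^{-1}$ we obtain
$$tx_+^{-1}-s_+=E_1+\big[\mathcal A_ay-(1-\sigma)a\big]-(tI-\mathcal A_b)\kappa+t\,\hat u^2\circ x_+^{-1},\tag{4.3}$$
where $E_1=(1-\omega)b-\mathcal A_b\hat u$.

Put $a'=(1-\sigma)a$. On each Peirce space $0\le\mathcal A_a\le2L_a$, so there is a $z$ with $2a'\circ z=-\mathcal A_ay$. Since
$$0\preceq Q_{e+z}a'=a'+2a'\circ z+Q_za',$$
the bracket in (4.3) is $\preceq Q_za'$. Furthermore,
$$\|Q_za'\|\le\mathbf{tr}(Q_za')=\langle z,a'\circ z\rangle\le\frac{\langle y,\mathcal A_ay\rangle}{2(1-\sigma)}\le\eta^2t.$$
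The operator $tI-\mathcal A_b$ is positive and bounded by both $tI$ and $\mathcal A_\lambda$, so $\|(tI-\mathcal A_b)\kappa\|\le9\eta^2t$. The last term of (4.3) has norm at most $2.6\eta^2t$. Therefore $tx_+^{-1}-s_+\preceq E_1+E_2$ with $\|E_2\|\le12.6\eta^2t$, and
$$\|Q_{x_+^{1/2}}E_2\|\le13\eta^2t\le0.61\,\omega\beta t.\tag{4.4}$$

Next, expand
$$\|Q_{x_+^{1/2}}E_1\|^2=\|E_1\|^2+2\langle E_1^2,\hat u\rangle+\langle E_1,Q_{\hat u}E_1\rangle.$$
Because $\mathcal A_bb=b^2$, the terms linear in $\hat u$ add up to $-2\omega(1-\omega)\langle b^2,\hat u\rangle$. Since $\|\mathcal A_b\hat u\|\le\beta t\vartheta$, the whole expression is at most $(\beta t)^2[(1-\omega)^2+2\omega\vartheta+7\vartheta^2]$. Hence
$$\|Q_{x_+^{1/2}}E_1\|\le\beta t\,(1-\omega+\tfrac12\omega^2+\omega\vartheta+3.5\vartheta^2)\le\beta t\,(1-0.75\,\omega).\tag{4.5}$$

By (4.4) and (4.5), $\lambda_+=Q_{x_+^{1/2}}s_+$ satisfies $\|(e-\lambda_+/t)^+\|\le\beta$. Thus $s_+\in\operatorname{int}\mathcal K$. By Lemma 3, $0<\tau\mu(\alpha)\le t$, so the inequality remains true with $\tau\mu(\alpha)$ in place of $t$. The linear equation holds along the whole arc. $\square$

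### 4.3 Iteration bound

**Theorem 1.** *Let $\beta\in(0,\frac12]$, $\tau\in(0,\frac14]$ and $(x^0,s^0)\in\mathcal N(\tau,\beta)$. For every choice of commutative scalings, Algorithm 1 stops after at most*
$$\Big\lceil\frac{48\sqrt r}{\beta\tau}\,\ln\frac1\varepsilon\Big\rceil$$
*iterations. This includes the NT, $xs$ and $sx$ directions.*

*Proof.* By Lemmas 3 and 4, every $\alpha$ with $\sin\alpha\le\sigma_0$ is admissible. Each iteration therefore multiplies $\mu$ by at most $1-\sigma_0/2$. $\square$

## 5 A lower bound for Newton-type algorithms

### 5.1 The model and a family of random problems

Let $\mathcal V=\mathbb S^r$ be the algebra of real symmetric matrices, so $n=r(r+1)/2$. We consider problems (1.1) in which $M$ is positive definite, not necessarily self-adjoint, and $q=e-Me$. The point $(e,e)$ lies on the central path and has duality gap $r$.

A *Newton query* consists of $h\in\mathcal V$ and linear operators $\mathcal P,\mathcal R$ such that the map $(u,v)\mapsto\mathcal Pu+\mathcal Rv$ is onto and $\langle u,v\rangle\le0$ on its kernel. The answer is the exact solution of
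$$v=Mu,\qquad\mathcal Pu+\mathcal Rv=h.$$
This covers (3.1) and (3.2), products with $M$, and solves with $M+D$ for any monotone linear $D$. A residual in the first equation can be removed by a shift, and one query gives $q$.

A *Newton-type algorithm* is a measurable, possibly randomized, adaptive procedure that learns about $M$ only through Newton queries. It *halves the gap* if its output $x$ satisfies $x\succeq0$, $s=Mx+q\succeq0$ and $\langle x,s\rangle\le r/2$.

Following Minty [10], put $d=u+v$ and $w=u-v$. Positive definite operators $M$ correspond to operators $C=(I-M)(I+M)^{-1}$ with $\|C\|<1$. The kernel of a query has dimension $n$, and $\|d\|\le\|w\|$ on it. Thus every query has the form
$$w=Cd,\qquad d=\Gamma w+b,\qquad\|\Gamma\|\le1.\tag{5.1}$$

Let $r$ be large, put $\ell=\ln r$, and set
$$\delta=r^{-c_0},\quad\delta_1=\delta^5,\quad J=\lceil10c_0\ell\rceil,\quad\rho=\frac{c_1}{J\sqrt r},\quad T=\Big\lfloor\frac{c_2\sqrt r}{\ell^2}\Big\rfloor,\quad\zeta=1-\frac2r.$$
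The absolute constants are chosen in order: $c_0$ large, then $c_1$ small, then $c_2$ small.

Split off two disjoint blocks of $\lfloor r/2\rfloor$ coordinates of $\mathbb R^r$. Let $u_1,\dots,u_T$ and $v_1,\dots,v_T$ be independent, uniformly random orthonormal systems in the first and second block. We call $(u_j,v_j)$ the $j$th *pair*. Define
$$f_j=\frac{u_jv_j^T+v_ju_j^T}{\sqrt2},\qquad|f_j|=\frac{u_ju_j^T+v_jv_j^T}{\sqrt2},\qquad P_j=e-\sqrt2\sum_{i<j}|f_i|.$$
The matrix $P_j$ is a projection of rank $r_j=r-2j+2$. Put
$$g_0=-\frac e{\sqrt r},\qquad g_j=\Big(1-\frac2{r_j}\Big)^{-1/2}\Big(|f_j|-\frac{\sqrt2}{r_j}P_j\Big),\quad1\le j\le T.$$
The $f_j$ are orthonormal. So are the $g_j$: for $j\ge1$, the matrix $g_j$ is traceless and supported on the range of $P_j$, where every earlier $g_i$ is a multiple of the identity.

Let $F=\operatorname{span}(f_1,\dots,f_T)$ and $A=\operatorname{span}(g_0,\dots,g_{T-1})$. With independent standard Gaussian operators $X,X'$ on $\mathcal V$, define
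$$H=\frac{\Pi_{F^\perp}X\,\Pi_{A^\perp}}{100\sqrt n},\qquad C_0=\sum_{j=0}^{T-1}f_{j+1}\langle g_j,\cdot\rangle+H,\qquad C=\zeta C_0+\delta X'.\tag{5.2}$$
By (P1), the event $\|X\|,\|X'\|\le3\sqrt n$ fails with probability $e^{-\Omega(n)}$. On this event $\|H\|\le0.03$, $\|C_0\|\le1$ and $\|C\|\le1-1/r$. The hard distribution is (5.2) conditioned on this event. In the proofs we use the unconditioned law and count the complement as a failure event.

A point that halves the gap must reach the end of the chain.

**Lemma 5.** *If $(x,s)$ halves the gap, then $d=x+s-2e$ satisfies $\|d\|\le2r$ and $\langle d,g_T\rangle\ge\sqrt r/4$.*

*Proof.* From $\langle x-e,s-e\rangle\ge0$ we get $\mathbf{tr}(x+s)\le3r/2$. Hence $\|d\|\le2r$ and $\langle d,g_0\rangle\ge\sqrt r/2$.

We have $x-s=Cd$ and $\|C-C_0\|\le3/r$. Since $|f_j|\pm f_j\succeq0$,
$$\langle x+s,|f_j|\rangle\ge\langle x-s,f_j\rangle\ge\langle d,g_{j-1}\rangle-6.$$
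Also $\sqrt2\langle x+s,P_j\rangle/r_j\le3$. Therefore $\langle d,g_j\rangle\ge\langle d,g_{j-1}\rangle-9$ as long as the right-hand side is nonnegative. The claim follows from $9T\le\sqrt r/4$. $\square$

### 5.2 Technical lemmas

The next lemma limits what one noisy observation of a pair reveals. The essential point in (i) is that the signal amplitude $\sqrt\Lambda$ enters through its square.

**Lemma 6.** *Let $u,v$ be independent uniform unit vectors in $\mathbb R^m$. Let $Y=\sqrt\Lambda\,uv^T+Z$, where $Z$ is standard Gaussian and $\Lambda\le m/32$. Suppose that a subspace $\mathcal S\subseteq\mathbb S^m$ of dimension at most $T$, and an $L$-Lipschitz function $\varphi$ with mean zero on the product of the spheres, are chosen as randomized functions of $Y$. Then:*

*(i) $\Pr\big[\|\Pi_{\mathcal S}(uu^T-I/m)\|\ge\sigma/m\big]\le e^{-c\sigma}$ whenever $c'(T+\Lambda/\sqrt m)\le\sigma\le m$, and likewise for $v$;*

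*(ii) $\Pr[|\varphi(u,v)|\ge t]\le2\exp(\Lambda/2-cmt^2/L^2)$.*

*Proof.* For (ii), use (P4) to replace $Y$ by $Z$, and then apply (P3).

For (i), let $\theta=\Lambda/m$, write $v=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian, and put $Y'=\sqrt\theta\,u\gamma^T+Z$. With probability at least $1/2$ we have $|\|\gamma\|-\sqrt m|\le2$, and then $\|Y-Y'\|\le1$. By (P4), an event of probability $p$ for $(u,Y)$ has probability at least $p^2/(2e)$ for $(u,Y')$. So it suffices to treat $Y'$.

Given $u$, the columns of $Y'$ are independent with law $N(0,I+\theta uu^T)$. The conditional density of $u$ given $Y'$ is therefore proportional to $\exp(u^TBu)$, where
$$B=\frac{\theta}{2(1+\theta)}\,Y'Y'^T.$$
By (P1), $0\preceq B\preceq8\Lambda I$ except with probability $4e^{-cm}$. Fix such a $Y'$ and the subspace $\mathcal S$.

Choose $\kappa\in[m,m+16\Lambda]$ so that $\Sigma=(\kappa I-2B)^{-1}$ has trace $1$. The eigenvalues of $\Sigma$ are at most $2/m$ and differ from $1/m$ by at most $32\Lambda/m^2$. Let $\xi\sim N(0,\Sigma)$. By Chebyshev's inequality, $|\|\xi\|^2-1|\le3/\sqrt m$ with probability at least $1/2$.

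Given such a value of $\|\xi\|$, the direction of $\xi$ has density proportional to $\exp(\|\xi\|^2u^TBu)$. This is within a factor $e^{24\Lambda/\sqrt m}$ of the conditional density of $u$. Hence, for traceless $S$ with Frobenius norm at most $1$,
$$\Pr\Big[u^TSu\ge\frac\sigma{2m}\,\Big|\,Y'\Big]\le2e^{24\Lambda/\sqrt m}\,\Pr\Big[\xi^TS\xi\ge\frac\sigma{4m}\Big].$$
The mean of $\xi^TS\xi$ is at most $32\Lambda/m^{3/2}\le\sigma/(8m)$. By (P2), the last probability is at most $2e^{-c\sigma}$.

Apply this bound to the traceless parts of the points of a $\frac12$-net of the unit sphere of $\mathcal S$. Such a net exists with at most $5^T$ points, so (i) follows for $c'$ large. $\square$

We first analyze a weaker form of access to the problem. A *probing procedure* makes $T$ steps, and step $t$ has three parts.

1. It chooses a unit vector $d_t$ orthogonal to $d_1,\dots,d_{t-1}$ and $g_0,\dots,g_{t-1}$.
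2. It receives $w_t=C_0d_t+\delta_1\gamma_t$, with a fresh standard Gaussian $\gamma_t$.
3. It is told the $t$th pair.

Let $D_t=\operatorname{span}(d_1,\dots,d_t)$, and let $\mathcal G_t$ be the event
$$\|\Pi_{D_i}g_j\|\le\rho\qquad\text{for all } i\le t\text{ and } i\le j\le T.$$
Put $m=\lfloor r/2\rfloor-T+1$ and $\Lambda=10^4r^2\rho^2=10^4c_1^2r/J^2$. Given all other pairs, $u_j$ and $v_j$ are independent uniform unit vectors in two known $m$-dimensional spaces.

**Lemma 7.** *Let $t\le j\le T$. Fix the random bits of a probing procedure and all pairs except the $j$th. The joint law of $(u_j,v_j,w_1,\dots,w_{t-1})$, restricted to $\mathcal G_{t-1}$, is at most $e^{O(T\ell)}$ times a law under which $(u_j,v_j)$ is uniform and $(w_1,\dots,w_{t-1})$ is a randomized function of $Y=\sqrt\Lambda\,u_jv_j^T+Z$.*

*Proof.* Let $\Theta$ be the matrix with entries $\langle g_i,d_s\rangle$, for $0\le i<T$ and $s<t$, and let $\Theta_i$ be its rows. On $\mathcal G_{t-1}$ every row has norm at most $\rho$, so the spectral norm of $\Theta$ is at most $\rho\sqrt T=o(1)$.

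Fix the $j$th pair. Each $d_s$ is a function of the earlier answers. Hence the density of $(w_1,\dots,w_{t-1})$ at a given point equals the density that would result if the queries belonging to that point were fixed in advance.

For fixed queries, expand the answers in an orthonormal basis containing $f_1,\dots,f_T$. This gives independent Gaussian rows in $\mathbb R^{t-1}$. The row of $f_{i+1}$ has law $N(\Theta_i,\delta_1^2I)$. Each remaining row has law $N(0,\Sigma(\Theta))$, where
$$\Sigma(\Theta)=\frac{I-\Theta^T\Theta}{10^4n}+\delta_1^2I.$$

For given queries, $\Theta$ depends on the $j$th pair only through the numbers $\langle d_s,|f_j|\rangle\in[-1,1]$, and $\Theta_{j-1}$ does not depend on it at all. Round these numbers to a grid of mesh $\delta_1r^{-10}$. There are $e^{O(T\ell)}$ grid vectors. Each of them defines a matrix $\hat\Theta$ as a function of the queries. For the correct grid vector, $\hat\Theta-\Theta$ has Frobenius norm at most $\delta_1r^{-9}$.

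For each grid vector, put $\hat\Sigma=(1+r^{-3})\Sigma(\hat\Theta)$ and define a comparison density by the following row laws:

- $N(\hat\Theta_i,(1+r^{-3})\delta_1^2I)$ for the row of $f_{i+1}$ when $i+1\ne j$;
- $N(\Theta_{j-1},\hat\Sigma)$ for the row of $f_j$;
- $N(0,\hat\Sigma)$ for the remaining rows.

On $\mathcal G_{t-1}$, apply (P5) with the correct grid vector. The row of $f_j$ costs a factor at most $\delta_1^{-T}$. All other rows together cost a bounded factor, because $nTr^{-3}=o(1)$. Thus the true density is at most $e^{O(T\ell)}$ times the average of the comparison densities.

It remains to identify the comparison densities. The first $s$ entries of the means, and the leading $s\times s$ block of $\hat\Sigma$, depend only on $d_1,\dots,d_s$. So each comparison density is that of a sequential Gaussian process. We stop this process as soon as the spectral norm of $\hat\Theta$ exceeds $1/2$ or $\|\Theta_{j-1}\|$ exceeds $\rho$. This does not affect the points at which the comparison was used.

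Let $\hat\Sigma=LL^T$ be the Cholesky factorization. After whitening, step $s$ involves $f_j$ only through an observation of $\theta_sf_j$ in fresh standard Gaussian noise. Here $\theta=L^{-1}\Theta_{j-1}^T$, the number $\theta_s$ is determined by the past, and
$$\sum_s\theta_s^2\le\tfrac43\,10^4n\rho^2\le\Lambda.$$
Such observations can be read from a Brownian motion with drift $f_j$ on $[0,\Lambda]$, by using consecutive increments of durations $\theta_s^2$. Given its endpoint, this motion is a Brownian bridge whose law does not involve $f_j$. The part of the endpoint that depends on $f_j$ is a multiple of $Y$. $\square$

**Lemma 8.** *Suppose that a probing procedure also chooses an operator $\Gamma_t$ with $\|\Gamma_t\|\le1$ after each step $t\ge0$. Except with probability $e^{-\Omega(\sqrt r/\ell)}$, the event $\mathcal G_T$ holds and*
$$|\langle g_i,\Gamma_tf_j\rangle|\le\frac1{100J}\qquad\text{for all } i,\ t\text{ and } j>t.\tag{5.3}$$

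*Proof.* Let $t\le j$, and condition as in Lemma 7. Let $I_1,I_2$ be the projections onto the two $m$-dimensional spaces. The definition of $g_j$ gives
$$g_j=\frac{1+o(1)}{\sqrt2}\Big[\Big(u_ju_j^T-\frac{I_1}m\Big)+\Big(v_jv_j^T-\frac{I_2}m\Big)\Big]+R,\qquad\|R\|=O(\sqrt T/r)=o(\rho).$$
The space $D_t$ is a function of $w_1,\dots,w_{t-1}$. Take $\sigma=m\rho/2$, which is of order $\sqrt r/\ell$. Both $T$ and $\Lambda/\sqrt m$ are $O(\sqrt r/\ell^2)$, so Lemma 6(i) applies. With Lemma 7,
$$\Pr\big[\mathcal G_{t-1}\text{ and }\|\Pi_{D_t}g_j\|>\rho\big]\le2e^{O(T\ell)-c\sigma}.$$
For $c_2$ small this is $e^{-\Omega(\sqrt r/\ell)}$. A union bound over $t$ and $j$ proves the first assertion.

Now let $j>t$. As a function of the $j$th pair, $\langle g_i,\Gamma_tf_j\rangle$ is $O(1)$-Lipschitz. It changes sign when $v_j$ does, so its mean is zero. By Lemma 7 with $t+1$ in place of $t$, and by Lemma 6(ii), the probability that $\mathcal G_t$ holds and (5.3) fails for these indices is at most
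$$2\exp\big(O(T\ell)+\Lambda/2-cr/J^2\big).$$
For $c_1$ small this is $e^{-\Omega(r/\ell^2)}$. Another union bound finishes the proof. $\square$

On $\mathcal G_T$, the Gram matrix of $g_0,\dots,g_{t-1},d_1,\dots,d_t$ is within $\rho\sqrt T$ of the identity. Hence any $y$ in their span $\mathcal D_t$ has a coefficient vector of norm at most $2\|y\|$, and
$$|\langle y,g_j\rangle|\le2\rho\|y\|\qquad\text{for } y\in\mathcal D_t,\ j\ge t.\tag{5.4}$$
Any vector known before step $t$ can be placed in $\mathcal D_t$ by the choice of $d_t$.

### 5.3 Simulation of Newton systems

**Lemma 9.** *Outside an event of probability $e^{-\Omega(\sqrt r/\ell)}$, a probing procedure can do the following for adaptively chosen data, as long as it has steps left:*

*(i) compute $C_0y$ in one step, with error at most $6r\delta_1\|y\|$;*

*(ii) for $\|\Gamma\|\le1$, compute $(I-\zeta\Gamma C_0)^{-1}b$ in $J$ steps, with error at most $\delta^4\|b\|$.*

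*Proof.* For (i), place $y$ in $\mathcal D_t$, and use $C_0g_i=f_{i+1}$ and the answers $w_s$. By (P1), the matrix $(\gamma_1,\dots,\gamma_T)$ has norm at most $3\sqrt n\le3r$, which gives the error bound.

For (ii), suppose that $t$ steps have been made. Let $A_0=\operatorname{span}(g_i:i<t)$ and $F_0=\operatorname{span}(f_i:i\le t)$. The operator $K_0=\sum_{i<t}f_{i+1}\langle g_i,\cdot\rangle$ is known. Put
$$R_0=(I-\zeta\Gamma K_0)^{-1},\qquad\Gamma_t=\zeta\,\Pi_{A_0^\perp}R_0\Gamma\,\Pi_{F_0^\perp}.$$
If $z\perp F_0$, then $d=\zeta R_0\Gamma z$ satisfies $d=\zeta\Gamma(K_0d+z)$. So $\|d\|^2\le\|\Pi_{A_0}d\|^2+\|z\|^2$, which shows $\|\Gamma_t\|\le1$.

Start from $y_0=\Pi_{A_0^\perp}R_0b$, for which $\|y_0\|\le r\|b\|$. For $0\le l<J$, let $z_l$ be the approximation of $C_0y_l$ from (i), projected onto $F_0^\perp$, and put $y_{l+1}=\Gamma_tz_l$. The output is
$$\tilde d=R_0\Big(b+\zeta\Gamma\sum_{l<J}z_l\Big).$$
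Since $\Pi_{A_0^\perp}\tilde d=y_0+\dots+y_J$,
$$\|(I-\zeta\Gamma C_0)\tilde d-b\|\le\|y_J\|+6r\delta_1\sum_{l<J}\|y_l\|.\tag{5.5}$$

To see that the $y_l$ decay, let $K_1=\sum_{t\le i<t+J}f_{i+1}\langle g_i,\cdot\rangle$. By (5.4), part (i) and $\|H\|\le0.03$,
$$\|z_l-K_1y_l\|\le0.05\|y_l\|.$$
By (5.3), $\|K_1\Gamma_tK_1\|\le0.01$. Consequently $\|y_{l+1}\|\le1.05\|y_l\|$ and $\|K_1y_{l+1}\|\le0.06\|y_l\|$, and so $\|y_{l+2}\|\le\|y_l\|/8$.

Thus $\|y_J\|\le\delta_1\|b\|$ and $\sum_l\|y_l\|\le3r\|b\|$. Now (5.5) and $\|(I-\zeta\Gamma C_0)^{-1}\|\le r$ prove (ii). $\square$

The small term $\delta X'$ in (5.2) lets us pass from approximate answers to exact ones.

**Lemma 10.** *Consider a deterministic algorithm that makes $k\le cT/J$ exact queries (5.1), where $c$ is small enough. A probing procedure can generate answers to it in at most $T-1$ steps, such that the joint law of the pairs and the answers is within total variation distance $1/(2r)$ of the true one.*

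*Proof.* Condition on the pairs and on $C_0$, with $\|C_0\|\le1$. The exponents in $r^{O(1)}$ below do not depend on $c_0$.

*Normalization.* Let $D$ be the span of the vectors $d$ returned so far, so that $C$ is known on $D$. By subtracting a known solution and rescaling, we may assume that the next query has $b\perp D$ and $\|b\|=1$. A query that reduces to $b=0$ is skipped.

Let $\bar C$ agree with the earlier answers on $D$ and with $\zeta C_0$ on $D^\perp$. We halt all processes below if $\|\bar C-\zeta C_0\|>3\delta\sqrt n$. In the true process this happens only if $\|X'\|>3\sqrt n$.

Put $R=(I-\Gamma\bar C)^{-1}$, $\Pi=\Pi_{D^\perp}$ and $y_0=\Pi Rb$. Then $\|R\|\le r$ and
$$\|y_0\|\ge\langle Rb,b\rangle\ge\frac{\|Rb\|^2}r\ge\frac1{4r}.$$
With $W=X'\Pi$, the true answer is
$$d=R(b+\Gamma\nu),\qquad w=\bar Cd+\nu,\qquad\nu=\delta\,(I-\delta WR\Gamma)^{-1}Wy_0.\tag{5.6}$$

*The vector $\nu$ is almost a fresh Gaussian.* Suppose that, given the past, $W$ is a standard Gaussian operator on $D^\perp$. Let $y=\Pi d=y_0+\Pi R\Gamma\nu$, so that $\nu=\delta Wy$. Let $O$ be the plane rotation taking $y_0/\|y_0\|$ to $y/\|y\|$. Define an operator $\Psi(W)$ on $D^\perp$ by
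$$\Psi(W)y_0=Wy,\qquad\Psi(W)z=WOz\quad\text{for } z\perp y_0.$$

On the convex set $\|W\|\le3\sqrt n$, formula (5.6) and the lower bound on $\|y_0\|$ show that $\Psi-\mathrm{id}$ and its derivative are bounded by $\delta r^{O(1)}$. So $\Psi$ is injective there. Both its Jacobian determinant and the ratio of the Gaussian densities at $W$ and $\Psi(W)$ are $1\pm\delta r^{O(1)}$. By a change of variables and (P1), $\Psi(W)$ is within total variation distance $\delta r^{O(1)}$ of a standard Gaussian operator.

Now $\nu=\delta\Psi(W)y_0$, and $O$ is a function of $\nu$. Up to that distance, therefore, $\nu\sim N(0,\delta^2\|y_0\|^2I)$, and given $\nu$ the restriction of $W$ to $D^\perp\cap y^\perp$ is again standard Gaussian. By induction, the true process is within $k\delta r^{O(1)}$ of the *ideal process*, which uses the first two formulas of (5.6) with $\nu=\delta\|y_0\|\gamma$ for a fresh standard Gaussian $\gamma$.

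*Simulation of the ideal process.* The operator $\bar C-\zeta C_0$ vanishes on $D^\perp$, and $\bar C$ is known on $D$. It can therefore be applied with one product with $C_0$. Its norm is at most $3\delta\sqrt n$, so a bounded number of terms of the Neumann expansion of $R$ around $(I-\zeta\Gamma C_0)^{-1}$ approximates $R$ within $\delta^4$.

By Lemma 9, a probing procedure can thus approximate $\|y_0\|$, draw $\gamma$, and compute $\tilde w$ with $\|\tilde w-w\|\le\delta^3$, all in $O(J)$ steps. It reports
$$w'=\tilde w+\delta^2\gamma',\qquad d'=\Gamma w'+b,$$
with another fresh standard Gaussian $\gamma'$.

For the analysis, replace $\tilde w$ by $w$ whenever the accuracy $\delta^3$ is missed. This changes the process with probability $e^{-\Omega(\sqrt r/\ell)}$. Given the entire history, $w'$ is then within total variation distance $\delta$ of $w+\delta^2\gamma'$. The ideal answer $w=(I-\bar C\Gamma)^{-1}(\bar Cb+\nu)$ is Gaussian with covariance at least $(\delta/8r)^2I$. Hence $w+\delta^2\gamma'$ is within $\delta r^{O(1)}$ of $w$. Summing over the queries and taking $c_0$ large proves the lemma. $\square$

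### 5.4 Query bound

**Theorem 2.** *There are absolute constants $c>0$ and $r_0$ with the following property. For every $r\ge r_0$ there is a distribution of monotone problems (1.1) over $\mathbb S^r_+$, all having $(e,e)$ on the central path, on which every Newton-type algorithm that makes at most*
$$\frac{c\sqrt r}{\ln^3r}$$
*queries halves the gap with probability at most $1/r$.*

*Proof.* Use the distribution (5.2), and fix the random bits of the algorithm. After it outputs $x$, add the query $u=x-e$. Its answer contains $d=x+s-2e$. By Lemma 5, halving the gap implies
$$\|d\|\le2r\quad\text{and}\quad\langle d,g_T\rangle\ge\sqrt r/4.\tag{5.7}$$

Since $T/J$ is of order $\sqrt r/\ell^3$, Lemma 10 applies for small $c$. Let the probing procedure use one further step to place its simulated $d$ in $\mathcal D_t$. If $\mathcal G_T$ holds and $\|d\|\le2r$, then (5.4) gives
$$\langle d,g_T\rangle\le4r\rho=\frac{4c_1\sqrt r}J<\frac{\sqrt r}4.$$
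By Lemma 8, (5.7) has probability $e^{-\Omega(\sqrt r/\ell)}$ in the simulation. By Lemma 10, its true probability is at most $1/r$ for large $r$. $\square$

**Corollary 1.** *Consider the problems of Section 5.1, with the start $(e,e)$ and $r^{-O(1)}\le\varepsilon\le1/2$. The least worst-case number of Newton queries with which a randomized algorithm reaches a feasible point with $\mu\le\varepsilon$, with probability at least $2/3$, is $r^{1/2+o(1)}$. For fixed $\beta$ and $\tau$, Algorithm 1 attains this order with every commutative scaling.*

*Proof.* Algorithm 1 makes two queries per iteration. Apply Theorems 1 and 2. $\square$

## 6 Concluding remarks

The arc search algorithm of [14] has iteration bound $O(\sqrt r\log\varepsilon^{-1})$ for every commutative scaling. Over the positive semidefinite cone, no algorithm based only on Newton systems can replace the exponent $1/2$ by a smaller one, whatever its directions, neighborhood, memory or use of randomness.

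Three questions are not settled here. The lower bound loses a factor $\log^3r$ and does not show that the factor $\log\varepsilon^{-1}$ is necessary. It does not allow queries to the adjoint of $M$. Finally, it uses the continuum of primitive idempotents of $\mathbb S^r$, and so gives no bound for randomized algorithms over the nonnegative orthant.
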